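# Contrast functions without spurious maxima for blind source extraction: a classification at the Gaussian and a construction for deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which contrast functions for extracting $E$ out of $N$ independent real sources are free of spurious maxima. For contrasts that sum an index of non-Gaussianity over the outputs, we answer at leading order around the Gaussian law. Suppose that the index has a leading term there, homogeneous of degree at least one, and that the contrast has no traps for some pair $E<N$. Then this term is a power of a weighted maximum of cumulants. For $E=1$ every such maximum of finitely many cumulants occurs. If $E=1$ and a trap-free index has a full Taylor expansion, the expansion is zero or is a power of one cumulant times an invertible series. Hence every analytic trap-free index is blind to some non-Gaussian sources. Cross-cumulants with the sensors remove this obstruction. For whitened square convolutive mixtures of i.i.d. sources and any $E\le N$, we give contrasts whose local maxima are exactly the deconvolving solutions. One uses only fourth order statistics and needs $E$ sources of nonzero kurtosis, of either sign. Another needs exponential moments and $E$ non-Gaussian sources. All results concern exact statistics.

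## 1 Introduction

Since the work on minimum entropy deconvolution [1] and projection pursuit [2], independent sources have been extracted by maximizing the non-Gaussianity of the outputs. Cruces, Cichocki and Amari [3] showed that both entropy and cumulants can extract a whole group of sources at once, from instantaneous or convolutive mixtures. Their theorems describe global maxima. The gradient algorithms they propose, however, stop at local ones.

Here the two criteria differ. With one output, a cumulant has no spurious maxima [4, 5], but it misses the sources for which it vanishes. Entropy detects every non-Gaussian source, but it can have spurious optima [6, 7]. So can the usual nonlinearities of FastICA [8, 9]. Luo [10] recently found a related failure of entropy concavity for nearly Gaussian laws. Sufficient conditions for the absence of spurious maxima appear in [11, 12], and the range has this property for bounded sources [13]. These works treat particular families of criteria. They leave open whether some other smooth index could combine the advantages of entropy and cumulants.

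Our main objective is a necessary condition that applies to general indices. We show that, near the Gaussian, the absence of traps forces the leading term of an index to be a maximum of cumulants. For one output, smoothness then leaves only a single cumulant. Mattner [14] characterized cumulants by additivity. We assume no additivity or other algebraic property.

Our second objective is a positive result in the full setting of [3], with several outputs, convolutive mixtures and a whiteness constraint. The results we know in this setting concern global maxima [3, 15]. For memoryless systems, Jin [16] proved that the only local maxima of the $\ell^4$ norm on the orthogonal group are signed permutations. We prove a counterpart for paraunitary filters and exponents at least ten, and we realize the exponent ten with fourth order cumulants.

Section 2 gives the model and constructs sources with prescribed cumulants. Section 3 proves the classification, and Section 4 refines it for smooth indices. Section 5 treats deconvolution, Section 6 gives the resulting contrasts and algorithms, and Section 7 concludes.

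## 2 Signal model and basic results

The sources $s_1,\dots,s_N$ are real and independent, with zero mean and unit variance. The whitened observations are $\mathbf x=\mathbf A\mathbf s$, with $\mathbf A$ orthogonal. The outputs are
$$\mathbf y=\mathbf U\mathbf x=\mathbf G\mathbf s,\qquad \mathbf G\mathbf G^T=\mathbf I_E .$$
We call $\mathbf G$ *separating* if each of its rows is a signed coordinate vector.

Let $Z$ be a standard Gaussian variable, with density $\gamma$. We write $H_r$ for the monic Hermite polynomials and $\kappa_r$ for the cumulant of order $r$. Let $\mathcal N$ be the set of densities $\gamma(1+u)$ of zero mean and unit variance for which $u$ is smooth, has bounded derivatives, and satisfies $|u|\le 1/2$.

An *index* is a function $\psi:\mathcal N\to[0,\infty)$ with $\psi(\gamma)=0$. It defines the contrast
$$\Psi(\mathbf G)=\sum_{i=1}^E\psi(y_i).\tag{1}$$
Up to a constant, the minimum entropy contrast of [3] is obtained from the negentropy $\psi=\int\gamma(1+u)\log(1+u)$.

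**Definition 1.** A *trap* is a compact set $K$ of semi-orthogonal matrices that contains no separating matrix and satisfies $\sup_{\partial K}\Psi<\sup_K\Psi$. The index is *trap-free near the Gaussian* for $(E,N)$ if the following holds for some $k$ and $\delta>0$: no trap arises from non-Gaussian sources with densities $\gamma(1+u_j)$, where $u_j$ has compact support and $\max_{l\le k}\sup|u_j^{(l)}|<\delta$.

A continuous ascent started high enough in a trap never leaves it. If $\Psi$ is continuous, a trap contains a non-separating local maximum. Note that an index which fails Definition 1 has traps for smooth, strongly log-concave sources.

We use the norms $\|u\|_k=\sum_{l\le k}(\mathbb E|u^{(l)}(Z)|^k)^{1/k}$ for $k\geq1$. Polynomials are dense for each of them [17].

Let $V_m$ be the space of vectors $\xi=(\xi_3,\dots,\xi_m)$, with basis $e_3,\dots,e_m$, and put $D_t\xi=(t^r\xi_r)_r$. If the sources have cumulant vectors $a_1,\dots,a_N\in V_m$, the output $\mathbf g^T\mathbf s$ has cumulant vector
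$$\xi(\mathbf g)=\sum_j D_{g_j}a_j .\tag{2}$$
Let $\mathcal H$ be the linear map $t^l\mapsto H_l$. The Gram–Charlier series is the formal power series in $\xi$
$$\mathcal E(\xi)=\mathcal H\exp\Big(\sum_r\xi_rt^r/r!\Big)=1+u_\xi+\cdots,\qquad u_\xi=\sum_r\xi_rH_r/r! .$$
For positive integers $\nu_r$ we write $\epsilon^\nu\xi=(\epsilon^{\nu_r}\xi_r)_r$. The symbol $[\,\cdot\,]_n$ denotes truncation after the power $\epsilon^n$.

**Lemma 1.** *Fix $a_1,\dots,a_N\in V_m$, weights $\nu$, and $n\ge\max\nu_r$. For small $\epsilon>0$ there are sources with densities $\gamma(1+u_{j,\epsilon})\in\mathcal N$ such that:*

1. *$u_{j,\epsilon}$ has compact support, is nonzero if $a_j\ne0$, and tends to zero uniformly, as does each of its derivatives.*
2. *For a unit vector $\mathbf g$, the density $\gamma(1+u_{\mathbf g,\epsilon})$ of $\mathbf g^T\mathbf s$ satisfies $\sup|u_{\mathbf g,\epsilon}|\to0$ and*
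$$1+u_{\mathbf g,\epsilon}=[\mathcal E(\epsilon^\nu\xi(\mathbf g))]_n+O(\epsilon^{n+1})\tag{3}$$
*in every norm $\|\cdot\|_k$. Both statements hold uniformly in $\mathbf g$.*

*Proof.* The polynomial $[\mathcal E(\epsilon^\nu a_j)]_n-1$ has bounded degree and coefficients $O(\epsilon)$. It is orthogonal to $1,x,x^2$ in $L^2(\gamma)$. Multiply it by $\chi(x/\log(1/\epsilon))$, where $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$. By the Gaussian tail bound, this changes the polynomial by less than any power of $\epsilon$ in every norm.

Restore the three orthogonality relations by subtracting a combination of three fixed smooth compactly supported functions dual to $1,x,x^2$. The coefficients are again smaller than any power of $\epsilon$. Call the result $u_{j,\epsilon}$. It and each of its derivatives are uniformly $O(\epsilon\log^C(1/\epsilon))$, and the first claim follows.

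Let $\mathbf Z$ be a standard Gaussian vector and put $\mathbf W=\mathbf Z-\mathbf g\mathbf g^T\mathbf Z$. If the sources have densities $\gamma f_j$, then $\mathbf g^T\mathbf s$ has density $\gamma\,T_{\mathbf g}(f_1,\dots,f_N)$, where
$$T_{\mathbf g}(f_1,\dots,f_N)(x)=\mathbb E\prod_jf_j(g_jx+W_j).$$
This gives the uniform bound. Differentiation and Jensen's inequality give $\|T_{\mathbf g}(f_1,\dots,f_N)\|_k\le C_k\prod_j\|f_j\|_k$.

The map $T_{\mathbf g}$ sends the functions $e^{t_jx-t_j^2/2}$ to $e^{tx-t^2/2}$, with $t=\sum g_jt_j$. Comparing coefficients,
$$T_{\mathbf g}(H_{l_1},\dots,H_{l_N})=g_1^{l_1}\cdots g_N^{l_N}H_{l_1+\dots+l_N}.$$
Thus $T_{\mathbf g}(\mathcal E(a_1),\dots,\mathcal E(a_N))=\mathcal E(\xi(\mathbf g))$ as formal series, and (3) follows by multilinearity. □

## 3 The contrasts that have no traps near the Gaussian

**Definition 2.** The index $\psi$ has a *tangent* $P$ of degree $d$ if $P$ is continuous and positively homogeneous of degree $d$ on every $V_m$, and
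$$\epsilon_l^{-d}\,\psi(\gamma(1+u_l))\to P(\xi)$$
whenever $\epsilon_l\downarrow0$, $\sup|u_l|\to0$, and $u_l/\epsilon_l\to u_\xi$ in every norm $\|\cdot\|_k$.

No differentiability is required. The negentropy has the tangent $\frac12\sum\xi_r^2/r!$. The total variation distance to $\gamma$ has the tangent $\frac12\mathbb E|u_\xi(Z)|$.

**Theorem 1.** *Let $\psi$ have a tangent $P$ of degree $d\ge1$, and fix $1\le E<N$. If $\psi$ is trap-free near the Gaussian for $(E,N)$, there are constants $c_r^\pm\ge0$ such that*
$$P(\xi)=\Big(\max_{r\ge3}\max\{c_r^+\xi_r,\,-c_r^-\xi_r\}\Big)^d.\tag{4}$$
*Conversely, let $P$ have the form (4) with $c_r^\pm=0$ for $r>m$. Then the index $P(\kappa_3(y),\dots,\kappa_m(y))$ has tangent $P$. For $E=1$ it has no traps, for any $N$ and any sources with finite moments of order $m$.*

The main step is finite dimensional.

**Lemma 2.** *Let $P\ge0$ be continuous on $V_m$, with $P(0)=0$, and let $N\ge2$. Then at least one of the following holds.*

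1. *$P(\xi)=\max_rP(\xi_re_r)$ for all $\xi$.*
2. *There are nonzero $a_1,\dots,a_N\in V_m$ for which $f(\mathbf g)=P(\xi(\mathbf g))$ has a trap on the unit sphere.*

*Proof.* Assume that the second alternative fails. A trap survives small changes of the $a_j$, so there is no trap even when some $a_j$ are zero.

*Step 1: $P(D_sx)\le P(x)$ for $0<s<1$.* Suppose not, and take $a_1=x$ and the other $a_j$ zero. On the boundary of $\{\beta\le g_1\le1-\beta\}$, the values of $f$ tend to $0$ and $P(x)$ as $\beta\to0$. For small $\beta$ this set is therefore a trap.

*Step 2: there is no peak along an arc.* Put $\xi_\theta=D_{\cos\theta}a+D_{\sin\theta}b$. We claim that
$$P(\xi_{\theta_2})\le\max\{P(\xi_{\theta_1}),P(\xi_{\theta_3})\}\qquad\text{for }0<\theta_1<\theta_2<\theta_3<\pi/2.\tag{5}$$
Take $a_1=a$, $a_2=b$ and the other $a_j$ zero. Writing $(g_1,g_2)=\rho(\cos\theta,\sin\theta)$, we have $f=P(D_\rho\xi_\theta)$.

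Consider the set $\{\rho\ge\beta,\ \theta_1\le\theta\le\theta_3\}$. By Step 1, $f$ is at most the right side of (5) where $\theta\in\{\theta_1,\theta_3\}$. Where $\rho=\beta$, it tends to zero with $\beta$. If (5) failed, this set would be a trap for small $\beta$.

*Step 3: coordinates can be exchanged.* In this step products of vectors are coordinatewise. Let $\mathcal T$ be the set of vectors $t$ with coordinates in $[0,1]$ such that
$$P((1-t)x+ty)\le\max\{P(x),P(y)\}\qquad\text{for all }x,y\in V_m.$$
This set is closed and contains the constant vectors $0$ and $1$. If it contains $t,t',t''$, then it contains $(1-t)t'+tt''$. In particular it is closed under $t\mapsto1-t$ and under products.

Fix $0<s<1$. Apply (5) with $a=x$ and $b=D_{1/\delta}(y-x)$, at the angles $\delta^2<\delta s<\delta$. As $\delta\to0$, the three points tend to $x$, $x+D_s(y-x)$ and $y$. Hence $(s^r)_r\in\mathcal T$.

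We now use the device from von Neumann's variant of the Stone–Weierstrass theorem [18]. The vector $(1-(1-s^r)^n)_r$ belongs to $\mathcal T$ for every $n$. Take $n=\lceil s^{-k-1/2}\rceil$ and let $s\to0$. Since $ns^r\to\infty$ for $r\le k$ and $ns^r\to0$ for $r>k$, the limit is the indicator of $\{r\le k\}$. Products and complements then give every vector of zeros and ones.

Taking $y=0$ yields $P(\xi_re_r)\le P(\xi)$. Splitting off one coordinate at a time yields $P(\xi)\le\max_rP(\xi_re_r)$. □

*Proof of Theorem 1.* By homogeneity, the first alternative of Lemma 2, for all $m$, is (4). Suppose that it fails on some $V_m$. We first construct nonzero vectors $a_j$ and a trap for
$$S(\mathbf G)=\sum_{i\le E}P(\xi(\mathbf g_i)),$$
where $\mathbf g_i$ are the rows of $\mathbf G$. For $E=1$, Lemma 2 does this.

Let $E>1$. Lemma 2 gives vectors $a_E,\dots,a_N$, a function $f$ and a trap $K_0$ on the unit sphere of $\mathbb R^{N-E+1}$. Use the maximum norm on $V_m$, and let $C$ bound the norms of these vectors. Let $\eta$ maximize $P$ on the unit ball, and normalize $P(\eta)=1$. Set $a_1=\dots=a_{E-1}=L\eta$, with $L\ge\max(1,C)$ to be chosen large.

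Put $\delta^2=\sum_{i<E}(1-G_{ii}^2)$. The columns of $\mathbf G$ have norm at most one, so the first $E-1$ entries of the last row have Euclidean norm at most $\delta$. Let $\hat{\mathbf g}$ be the rest of that row, normalized. Define
$$K=\{\mathbf G:\ \delta\le2^{-d-2},\ \hat{\mathbf g}\in K_0\}.$$
This set is compact and contains no separating matrix.

On $K$, for $i<E$, we have $\|\xi(\mathbf g_i)\|\le L\sum_j|G_{ij}|^3\le L|G_{ii}|$. Since $d\ge1$,
$$\sum_{i<E}P(\xi(\mathbf g_i))\le L^d(E-1-\delta^2/2).$$
The last row contributes at most
$$(L\delta^3+C)^d\le2^dL^d\delta^3+(2C)^d\le L^d\delta^2/4+(2C)^d.$$
Consequently every point of $K$ with $S\ge(E-1)L^d$ satisfies $L^d\delta^2\le4(2C)^d$.

At such points $\delta\to0$ and $L\delta^3\to0$ as $L\to\infty$, so the last row contributes $f(\hat{\mathbf g})+o(1)$ uniformly. For large $L$, such a point can lie on $\partial K$ only if $\hat{\mathbf g}\in\partial K_0$. Thus
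$$\max_{\partial K}S\le(E-1)L^d+\max_{\partial K_0}f+o(1).$$
Matrices with $G_{ii}=1$ for $i<E$ attain the value $(E-1)L^d+\max_{K_0}f$. Hence $K$ is a trap for $S$ when $L$ is large.

Now take the sources of Lemma 1 with $n=1$ and all $\nu_r=1$. Then $u_{\mathbf g,\epsilon}/\epsilon=u_{\xi(\mathbf g)}+O(\epsilon)$ uniformly in $\mathbf g$. Definition 2, applied to convergent sequences of unit vectors, shows that $\epsilon^{-d}\Psi\to S$ uniformly. So the trap for $S$ is a trap for $\Psi$ for all small $\epsilon$, a contradiction.

For the converse, the tangent is $P$ because $\kappa_r/\epsilon_l\to\xi_r$ along the sequences of Definition 2. The rest is the classical argument [4, 5]. A trap would contain a non-separating local maximum $\mathbf g$ with positive value. This would also be a local maximum, with value $\lambda>0$, of one of the functions $\pm\sum_j\kappa_r(s_j)g_j^r$.

Stationarity gives $\pm\kappa_r(s_j)g_j^r=\lambda g_j^2$. Near $\mathbf g$, and on its support, the function therefore equals $\sum_j|\kappa_r(s_j)|(g_j^2)^{r/2}$. This is strictly convex in the variables $g_j^2$, so the support has one element, a contradiction. □

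**Corollary 1.** *Let $\psi$ have a tangent $P$ of degree $d\ge1$. In each of the following cases it has traps for every $1\le E<N$, with strongly log-concave sources arbitrarily close to the Gaussian.*

1. *$P$ is a quadratic form of rank at least two.*
2. *$P\not\equiv0$ and $P(\xi)^{1/d}\le C\,\mathbb E[(1+Z^2)|u_\xi(Z)|]$ for all $\xi$.*

*Proof.* Suppose that (4) holds with, say, $c_r^+>0$. Near $e_r$ we have $P=(c_r^+\xi_r)^d$, so a quadratic form of this kind has rank one.

In the second case, use $\xi_r=\mathbb E[u_\xi H_r]$ and apply the bound to $\pm\xi$. We obtain
$$|\mathbb E[uH_r]|\le C'\,\mathbb E[(1+Z^2)|u|]$$
for all polynomials $u$ orthogonal to $1,x,x^2$. The projection onto quadratics is bounded for the norm on the right, so the inequality holds for all polynomials with a larger constant. By density, $H_r(x)/(1+x^2)$ is bounded. This is false for $r\ge3$. □

The first case covers the negentropy, the relative Fisher information, every $f$-divergence with $f\in C^2$ and $f''(1)>0$, and the moment index $\kappa_3^2+\kappa_4^2/4$ of [19].

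The second case covers the total variation, Kolmogorov and first Wasserstein distances to $\gamma$. It also covers $|\mathbb E\varphi(y)-\mathbb E\varphi(Z)|$ and its square, for every continuous non-quadratic $\varphi$ of at most quadratic growth, such as $\log\cosh$. In this sense, robustness to outliers and freedom from traps are incompatible for indices with a nonzero tangent.

## 4 Smooth contrast functions and single cumulants

Theorem 1 leaves open whether higher order terms could let a smooth index detect the sources missed by its tangent. We now show that they cannot.

**Definition 3.** The index is *smooth* if there are homogeneous polynomials $Q_j(u)$ of degree $j\ge1$, each continuous for some norm $\|\cdot\|_k$, with the following property. For every $n$ there are $k$ and $C$ such that
$$\Big|\psi(\gamma(1+u))-\sum_{j\le n}Q_j(u)\Big|\le C\|u\|_k^{n+1}$$
on $\mathcal N$ whenever $\|u\|_k\le1$. It is *analytic* if, in addition, $\epsilon\mapsto\psi(\gamma(1+\epsilon u))$ is real analytic on $[0,1]$ for each $\gamma(1+u)\in\mathcal N$.

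The negentropy is analytic, as is every index that is a polynomial in finitely many moments. A smooth index has a formal expansion in the cumulants $\xi\in V_m$,
$$\hat\psi_m(\xi)=\sum_jQ_j(\mathcal E(\xi)-1).$$

**Theorem 2.** *Let $\psi$ be smooth and trap-free near the Gaussian for $E=1$ and some $N\ge2$. Then either all the series $\hat\psi_m$ vanish, or there are an order $r\ge3$ and an even integer $q\ge2$ such that*
$$\hat\psi_m(\xi)=\xi_r^{\,q}\,\Theta_m(\xi),\qquad\Theta_m(0)>0,\qquad\text{for all }m\ge r,\tag{6}$$
*where $\Theta_m$ is a formal power series.*

*Proof.* Suppose that $\hat\psi_m\ne0$. For positive integer weights $\nu$, write
$$\hat\psi_m(\epsilon^\nu\xi)=\epsilon^dP_\nu(\xi)+\text{higher powers of }\epsilon,$$
where $P_\nu$ is a nonzero polynomial with $P_\nu(0)=0$.

Apply Lemma 1 with $n\ge d$. For any $a_1,\dots,a_N$, it gives $\epsilon^{-d}\Psi(\mathbf g)\to P_\nu(\xi(\mathbf g))$ uniformly. Hence $P_\nu\ge0$, and the second alternative of Lemma 2 is impossible. So $P_\nu(\xi)=\max_rP_\nu(\xi_re_r)$.

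Some $P_\nu(\xi_re_r)$ is a nonzero monomial $c\,\xi_r^q$, with $c>0$ and $q$ even. The polynomial $P_\nu$ agrees with it near $e_r$, and hence everywhere. We have shown that *for every choice of weights, $P_\nu$ is a single monomial*.

Let $c\,\xi_r^q$ be the monomial obtained with equal weights. Every other monomial $\xi^\alpha$ of $\hat\psi_m$ has total degree $|\alpha|>q$. Suppose that some of them have $\alpha_r<q$, and put
$$t=\min_{\alpha:\ \alpha_r<q}\frac{|\alpha|-\alpha_r}{q-\alpha_r}.$$
The minimum is attained, because the numerators are nonnegative integers and the denominators are integers between $1$ and $q$. So $t$ is rational and $t>1$.

Give weight $t$ to $\xi_r$ and weight one to the other variables. Every monomial of $\hat\psi_m$ then has weight at least $tq$, with equality for $\xi_r^q$ and for a minimizing $\alpha$. After clearing denominators, we get a $P_\nu$ with at least two monomials, a contradiction.

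Thus $\xi_r^q$ divides $\hat\psi_m$, and the quotient has constant term $c$. Since $\hat\psi_m$ is the restriction of $\hat\psi_{m+1}$ to $\xi_{m+1}=0$, the same $r$ and $q$ serve for all $m\ge r$. □

**Corollary 2.** *Let $\psi$ be analytic and trap-free near the Gaussian for $E=1$ and some $N\ge2$. Then there is an $r$ such that $\psi$ vanishes at every density in $\mathcal N$ whose first $r$ moments are those of $\gamma$. In particular, it vanishes at non-Gaussian densities.*

*Proof.* Take $r$ from (6), or $r=2$ if all the series vanish. Let $v$ be a polynomial orthogonal to all polynomials of degree at most $r$. Then $v=\mathcal Hf$, where $f$ is divisible by $t^{r+1}$.

Modulo $\epsilon^{n+1}$, write $\log(1+\epsilon f)=\sum_l\xi_l(\epsilon)t^l/l!$. This is a finite sum, and $\xi_l=0$ for $l\le r$. Since $\mathcal E(\xi(\epsilon))\equiv1+\epsilon v$, Theorem 2 gives
$$\sum_{j\le n}\epsilon^jQ_j(v)\equiv\hat\psi_m(\xi(\epsilon))=0 .$$
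So $Q_j(v)=0$ for every $j$.

Now let $\gamma(1+u)\in\mathcal N$ have the stated moments. Approximate $u$ by polynomials and subtract their projections onto degree at most $r$. By continuity, $Q_j(u)=0$ for every $j$. Analyticity gives $\psi(\gamma(1+u))=0$. □

Some regularity assumption is necessary. The index $\sup_{r\ge3}r^{-1}\arctan|\kappa_r|$ is positive at every non-Gaussian density in $\mathcal N$. It has no traps for $E=1$, by the last argument in the proof of Theorem 1.

Theorem 2 also determines which nonlinearities make the one-unit FastICA contrast [8] trap-free.

**Corollary 3.** *Let $\varphi$ be continuous, of polynomial growth, and not a polynomial of degree at most two. For $E=1$ and any $N\ge2$, the index $(\mathbb E\varphi(y)-\mathbb E\varphi(Z))^2$ is trap-free near the Gaussian if and only if, up to a nonzero factor and an added quadratic polynomial, $\varphi$ is one of*
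$$y^3,\qquad y^4,\qquad y^5-10y^3 .$$

*Proof.* The index is smooth. The quadratic part of $\hat\psi_m$ is $(\sum_r\xi_r\mathbb E[\varphi H_r]/r!)^2$. By (6), exactly one Hermite coefficient of $\varphi$ of order $r\ge3$ is nonzero.

Then $\hat\psi_m$ is proportional to the square of the coefficient of $t^r$ in $\exp(\sum\xi_lt^l/l!)$. For $r\ge6$ this coefficient contains $\xi_3\xi_{r-3}$, so its square is not divisible by $\xi_r$. For $r=3,4,5$ we have $\mathbb EH_r(y)=\kappa_r(y)$, and the converse part of Theorem 1 applies. □

## 5 Multichannel blind deconvolution

Let the sources now be mutually independent i.i.d. processes with zero mean and unit variance. After whitening, $\mathbf x=\mathbf A*\mathbf s$ with $\mathbf A$ square and paraunitary. The outputs are
$$y_i[t]=\sum_{j,n}g_{ijn}s_j[t-n].$$
Put $z=e^{\imath\omega}$ and $G_{ij}(\omega)=\sum_ng_{ijn}z^n$. The whiteness constraint of [3] is $\mathbf G\mathbf G^*=\mathbf I_E$ almost everywhere. The taps are real, and the filters may be infinite and noncausal. Below, $\int$ denotes the average over $\omega$.

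Consider
$$J(\mathbf G)=\sum_{i\le E}\sum_{j,n}\phi_j(g_{ijn}),\qquad \phi_j(t)=\sum_{p=10,12,\dots}c_{jp}t^p,\tag{7}$$
where $c_{jp}\ge0$ and $\sum_pp^2c_{jp}<\infty$. We call source $j$ *visible* if $\phi_j\not\equiv0$.

**Theorem 3.** *Let $1\le E\le N$, and suppose that at least $E$ sources are visible. Under the whiteness constraint, the local maxima of $J$ are exactly the filters for which*
$$y_i[t]=\pm s_{j_i}[t-n_i],\qquad i=1,\dots,E,$$
*with distinct visible sources $j_1,\dots,j_E$. This holds both for the uniform norm of $\mathbf G(\omega)$ and for the $\ell^2$ norm of the taps.*

*Proof.* Near a filter of the stated form, row $i$ has one tap of square $1-\tau$. The row contributes at most $\phi_{j_i}(1)(1-\tau)+C\tau^5$. So these filters are local maxima in the $\ell^2$ norm, and hence in the uniform norm.

Conversely, let $\mathbf G$ be a local maximum in the uniform norm.

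*Step 1: optimality conditions.* Complete $\mathbf G$ measurably to a square unitary matrix on $(0,\pi)$, and extend it by conjugation. Put $w_{ijn}=\phi_j'(g_{ijn})/g_{ijn}\ge0$. Set $w_{ijn}=0$ at zero taps and in the added rows. In the first $E$ rows, $\phi_j''(g_{ijn})\ge9w_{ijn}$.

Let $\mathbf F$ be the filter with the absolutely summable taps $w_{ijn}g_{ijn}$, and put $\Lambda=\mathbf F\mathbf G^*$. Thus $\mathbf F=\Lambda\mathbf G$.

Let $\Omega(\omega)$ be bounded and skew-Hermitian, with $\Omega(-\omega)=\overline{\Omega(\omega)}$. Differentiate $J$ along $e^{t\Omega}\mathbf G$. The first derivative vanishes for all such $\Omega$, so $\Lambda$ is Hermitian. If $d_{ijn}$ are the taps of $\Omega\mathbf G$, the second derivative gives
$$9\sum_{i,j,n} w_{ijn}d_{ijn}^2\le\int\operatorname{tr}(\Omega^*\Lambda\Omega).\tag{8}$$
Take $\Omega=\imath\operatorname{sign}(\omega)\Lambda_-$, where $\Lambda_-$ is the negative part of $\Lambda$. This shows that $\Lambda\succeq0$ almost everywhere.

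*Step 2: normalization.* Let $\mathbf v_j$ be column $j$ of $\mathbf G$, and define
$$\pi_{ij}=\sum_ng_{ijn}^2,\qquad M_{ij}=\sum_nw_{ijn}g_{ijn}^2=\int\overline{G_{ij}}F_{ij},$$
$$R_i=\sum_jM_{ij}=\int\Lambda_{ii},\qquad C_j=\sum_iM_{ij}=\int\mathbf v_j^*\Lambda\mathbf v_j .$$
Call a row or column *resolved* if it contains an entry $\pm z^n$. Its other entries are then zero. Let $T$ be the largest of the numbers $R_i$ and $C_j$ over unresolved rows and columns, or zero if there are none. We shall prove that $T=0$.

Suppose that $T>0$, and divide the weights by $T$ so that $T=1$. Transposition preserves the conditions of Step 1, because $\mathbf Ge^{t\Omega}=e^{t\mathbf G\Omega\mathbf G^*}\mathbf G$. So we may assume that $R_i=1$ for an unresolved row $i$. Every column in which this row has a nonzero entry is unresolved, and so has $C_j\le1$.

*Step 3: three inequalities.* Fix a nonzero entry $a=G_{ij}$ of this row. Drop the indices $i,j$ from $g_n,w_n,\pi,M,\mathbf v$, and let $\mathbf u$ be the $i$th coordinate vector.

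First, integrate the nonnegative form $\Lambda$ at the vector $\mathbf u-\operatorname{sign}(g_n)z^{-n}\mathbf v$. This gives $R_i+C_j-2w_n|g_n|\ge0$, and so
$$w_n|g_n|\le1.\tag{9}$$

Second, we use a delayed version of the plane rotation in [16]. Put $\mathbf b=\mathbf v-a\mathbf u$ and $\Omega=z^n\mathbf u\mathbf b^*-z^{-n}\mathbf b\mathbf u^*$. Entry $(i,j)$ of $\Omega\mathbf G$ is $z^n(1-|a|^2)$, whose $n$th tap is $1-\pi$. Moreover $\Omega\Omega^*=(1-|a|^2)\mathbf u\mathbf u^*+\mathbf b\mathbf b^*$, so
$$\operatorname{tr}(\Omega^*\Lambda\Omega)=\Lambda_{ii}+\mathbf v^*\Lambda\mathbf v-2\operatorname{Re}(\bar aF_{ij}).$$
Thus (8) gives $9w_n(1-\pi)^2\le2(1-M)$. Multiplying by $g_n^2$ and summing over $n$,
$$9M(1-\pi)^2\le2\pi(1-M).\tag{10}$$

Third, we change the phase of row $i$. Take $\Omega=\imath\vartheta\,\mathbf u\mathbf u^*$, with $\vartheta$ real, odd and bounded. The $n$th tap of entry $(i,j)$ of $\Omega\mathbf G$ is
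$$d_n=-\int\vartheta h_n,\qquad h_n=\operatorname{Im}(az^{-n}).$$
Summing over all taps of row $i$, we have $\sum wg^2=1$ and $\sum wgd=\operatorname{Re}\int\imath\vartheta\Lambda_{ii}=0$. Cauchy–Schwarz, applied to all taps of the row other than the one under consideration, gives
$$w_nd_n^2\le(1-w_ng_n^2)\sum wd^2.$$
For $w_n>0$ put $\sigma_n=1/w_n-g_n^2$. Then (8) yields
$$9\Big(\int\vartheta h_n\Big)^2\le\sigma_n\int\vartheta^2\Lambda_{ii}.$$

Let $n\ne k$ both have positive weights, and put $Y=(h_n^2+h_k^2)^{1/2}$. Apply the last inequality to $n$ with $\vartheta=h_n/Y$, and to $k$ with $\vartheta=h_k/Y$, setting $\vartheta=0$ where $Y=0$. Add the square roots and use Cauchy–Schwarz with $\int\Lambda_{ii}=1$. We obtain $\sigma_n+\sigma_k\ge9(\int Y)^2$.

The inequality $\sin^2\alpha+\sin^2\beta\ge1-|\cos(\alpha-\beta)|$ gives $Y\ge|a|\sqrt{1-|\cos(n-k)\omega|}$. The average of this square root is $B=4(\sqrt2-1)/3.14159\ldots=0.52739\ldots$ Since $\int(1-|a|)\le1-\pi$, we conclude that
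$$\sigma_n+\sigma_k\ge9\big(B-(1-\pi)\big)^2\qquad\text{whenever }1-\pi\le B.\tag{11}$$

*Step 4: one entry carries almost all the energy.* In row $i$ both the $M_{ij}$ and the $\pi_{ij}$ sum to one. Choose an entry with $M\ge\pi>0$, and put $\tau=1-\pi$. By (10),
$$9\tau^2\le2(1-M)\le2\tau,$$
so $\tau\le2/9$. Every other entry of the row has energy at most $\tau$. Summing (10) over these entries gives
$$1-M\le\frac{2\tau}{9(1-\tau)^2}\le\frac\tau2.\tag{12}$$
Together these inequalities imply $\tau(1-\tau)^2\le4/81=288/5832$. The left side increases on $[0,1/3]$ and equals $289/5832$ at $\tau=1/18$. Hence $\tau<1/18$.

Since $B-1/18>0.4718>\sqrt2/3$, inequality (11) gives $\sigma_n+\sigma_k\ge2$ for the chosen entry.

*Step 5: the contradiction.* In that entry, let $n$ maximize $w_n$, and put $\mu=|g_n|$ and $\sigma=\sigma_n$. The row is unresolved, so $0<\mu<1$. We have $w_n\ge M/\pi\ge1$, and $w_n\le1/\mu$ by (9). Therefore
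$$\mu-\mu^2\le\sigma\le1-\mu^2.\tag{13}$$
By Step 4, every other tap of the entry has $w_k\le1/(2-\sigma)$. This bound is at least $1/2$, so (12) gives
$$1\le w_n\mu^2+\frac{\pi-\mu^2}{2-\sigma}+\frac\tau2\le w_n\mu^2+\frac{1-\mu^2}{2-\sigma}.$$
Substituting $w_n=1/(\sigma+\mu^2)$, we find
$$\sigma(2-\sigma)-(1-\mu^2)(\sigma+\mu^2)\le0.$$
The left side is concave in $\sigma$. At the endpoints of (13) it equals $\mu(1-\mu)^3$ and $\mu^2(1-\mu^2)$, both positive. This contradiction proves that $T=0$.

*Step 6: conclusion.* Each of the $E$ outputs is now either one delayed visible source, up to sign, or a combination of invisible sources only. Suppose that output $i$ is of the second kind. Then some visible source $j$ appears in none of the outputs. Replacing $y_i$ by $\cos t\,y_i+\sin t\,s_j$ preserves whiteness and increases $J$ by $\phi_j(\sin t)>0$. This is impossible at a local maximum. Finally, whiteness forces the extracted sources to be distinct. □

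## 6 Contrasts and algorithms for simultaneous deconvolution

Functions of the form (7) can be computed from the observations without knowing the sources. Define
$$C^{r}_{il}[k]=\operatorname{Cum}\big(\underbrace{y_i[0],\dots,y_i[0]}_{r-1},x_l[-k]\big),\qquad \tilde y_i[t]=\sum_{l,k}C^4_{il}[k]\,x_l[t-k].$$
The signal $\tilde y_i$ is one unnormalized super-exponential step [20] applied to $y_i$. Contrasts based on cross-cumulants or reference signals have been used before, for instance in [21, 22].

**Corollary 4.** *In the model of Section 5, each contrast below has as its local maxima exactly the deconvolutions of $E$ distinct visible sources, provided that at least $E$ sources are visible.*

1. *The contrast $\sum_i|\kappa_r(y_i)|$ of [3], for even $r\ge10$, when the sources have finite moments of order $r$ and their nonzero cumulants of that order share one sign. The visible sources are those with $\kappa_r\ne0$.*
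2. *The contrast $\sum_i\operatorname{Cum}(y_i,\tilde y_i,\tilde y_i,\tilde y_i)$, when the sources have finite fourth moments. The visible sources are those with nonzero kurtosis, of either sign.*
3. *The contrast $\sum_{r\ge6}(r!)^{-3}\sum_{i,l,k}C^r_{il}[k]^2$, when each source has a finite exponential moment. The visible sources are all the non-Gaussian ones.*

*Proof.* The first contrast has the form (7) with $\phi_j(t)=|\kappa_r(s_j)|t^r$.

The variables $x_l[k]$ form an orthonormal basis of the closed span of the source samples. On that span, the functional $v\mapsto\operatorname{Cum}(y_i[0],\dots,y_i[0],v)$ of order $r$ has coefficients $\kappa_r(s_j)g_{ijn}^{r-1}$ in the source basis. Hence $\tilde y_i$ has the taps $\kappa_4(s_j)g_{ijn}^3$, and the second contrast has $\phi_j(t)=\kappa_4(s_j)^4t^{10}$.

By Parseval's identity, the third contrast has
$$\phi_j(t)=\sum_{r\ge6}(r!)^{-3}\kappa_r(s_j)^2t^{2r-2}.$$
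An exponential moment gives $|\kappa_r|\le C^rr!$, which ensures the summability required in (7). If $\phi_j\equiv0$, the cumulant generating function of $s_j$ is a polynomial, and $s_j$ is Gaussian by Marcinkiewicz's theorem [23]. Theorem 3 now applies in all three cases. □

The third contrast does not contradict Corollary 2, since it depends on the joint law of the outputs and the sensors.

These contrasts can be used in the natural gradient algorithm on the Stiefel manifold [3, 24]. For the second one, the Euclidean gradient with respect to the tap $U_{il}[k]$ is
$$10\,\operatorname{Cum}\big(\tilde y_i[0],\tilde y_i[0],\tilde y_i[0],x_l[-k]\big).$$
It therefore requires two successive fourth order cross-cumulant computations.

Consider any algorithm that preserves whiteness and never decreases one of these contrasts. Every filter other than a deconvolving solution has points of larger contrast arbitrarily close to it. Such a filter cannot attract all nearby initial conditions, so only the desired solutions can be asymptotically stable.

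## 7 Conclusions

For an index with a tangent of degree at least one at the Gaussian, freedom from traps with $E<N$ forces that tangent to be a power of a maximum of cumulants. With one output, a smooth trap-free index either is flat at the Gaussian or reduces to a single cumulant in the sense of (6). An analytic one is always blind to some non-Gaussian sources. Cross-cumulants with the sensors avoid this limitation and allow simultaneous deconvolution without spurious maxima.

We have not classified the case $E=N$, and the converse in Theorem 1 is proved only for one output. Theorem 3 requires exponents of at least ten, so it does not decide whether the plain kurtosis contrast has spurious maxima under the convolutive whiteness constraint when the kurtoses share one sign. Convergence rates and finite sample effects are not addressed.
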